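# Smooth Anchor Surfaces Determine Distributions: The Nonsingular Case of the Agranovsky–Quinto Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast anchor-based transport metrics compare distributions through the one-dimensional laws of their distances to anchor points. Deciding which anchor sets lose no information is the injectivity problem for spherical means. Agranovsky and Quinto solved it in the plane in 1996. They conjectured that in every dimension the only bad hypersurfaces lie in harmonic cones. Bad hypersurfaces are always algebraic, and we prove the conjecture for all smooth algebraic hypersurfaces, in every dimension and with no hypothesis on the shape or regularity of the compactly supported data. More precisely, an irreducible hypersurface on which all spherical means vanish is either a hyperplane or singular at the circumcenter of the support. The same holds in hyperbolic space, and on the sphere for data in an open hemisphere. The proof rests on a real-rootedness theorem along the lines joining a point to its farthest points in the support. The conjecture remains open for hypersurfaces of degree at least three that are singular at the circumcenter.

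## 1 Introduction

The QDOT framework (Anonymous) describes a point by its distances to a family of anchors, and proves by trilateration that the *joint* law of these distances loses nothing. Its fast implementation, IQDOT, solves a separate one-dimensional transport problem for each anchor. Only the marginal laws then survive, and trilateration no longer applies. This raises a basic question: for which sets of anchors do the separate distance laws determine a distribution?

Two distributions have the same distance law from $x$ exactly when their difference has zero mean on every sphere centered at $x$. The question is therefore the injectivity problem for the spherical mean transform, which also governs approximation by radial functions and uniqueness in thermoacoustic tomography (Kuchment & Kunyansky, 2008). Agranovsky & Quinto (1996) solved it in the plane, confirming a conjecture of Lin and Pinkus. They conjectured that a non-injectivity set in $\mathbb R^d$ lies in a translated zero set of a homogeneous harmonic polynomial, up to an algebraic set of codimension two. A smooth cone is flat, so the conjecture predicts that every smooth curved algebraic hypersurface is an injectivity set.

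One line of work restricts the data. The conjecture holds for finitely supported distributions (Agranovsky & Quinto, 2001). A convex outer boundary of the support forces the hypersurface to be ruled (Ambartsoumian & Kuchment, 2005; see also Agranovsky, 2015).

Another line restricts the anchors. Injectivity is known when no nonzero harmonic polynomial vanishes on them, which covers closed surfaces. It is also known when the hypersurface has a chord normal to it at both ends (Agranovsky & Quinto, 1996). Agranovsky (2015) treated analytically ruled surfaces in $\mathbb R^3$ without parallel rulings. None of these criteria decides a surface as simple as the monkey saddle.

The contributions of this paper are as follows.

**Smooth Hypersurfaces.** We prove the predicted injectivity for every smooth algebraic hypersurface other than a hyperplane. Smoothness is needed at only one point, the circumcenter of the support.

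**Real Roots.** Whether or not the hypersurface is smooth, a line joining a point to a farthest point of the support either lies in it or meets its complexification only at real points.

**Curved Spaces.** One proof covers Euclidean, hyperbolic and spherical geometry. The last two are the settings that the QDOT paper proposes for future work.

## 2 Preliminary

Fix $d\ge2$ and $\kappa\in\{0,1,-1\}$. Let $e$ be the last coordinate vector of $\mathbb R^{d+1}$, and put

$$B=\operatorname{diag}(1,\dots,1,\kappa),\qquad q(y)=\tfrac12\,y\cdot By-e\cdot y,\qquad \nu(y)=\nabla q(y)=By-e .$$

The dot product is always extended bilinearly to complex vectors. Let $M=\{y:q(y)=0,\ e\cdot y\ge0\}$. The form $B$ is positive definite on each tangent space $T_yM=\{w:\nu(y)\cdot w=0\}$, and makes $M$ the model space of curvature $\kappa$. For $\kappa=0$, the point $x\in\mathbb R^d$ corresponds to $(x,|x|^2/2)$ and has $\nu=(x,-1)$.

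Write $\rho$ for geodesic distance. Expanding $q$ gives, for $x,y\in M$,

$$\nu(x)\cdot(x-y)=\tfrac12(x-y)\cdot B(x-y)=:D(x,y). \tag{1}$$

In the three cases, $D$ equals $\rho^2/2$, $1-\cos\rho$ and $\cosh\rho-1$. Under $\nu$, isometries act linearly, geodesics correspond to two-dimensional linear subspaces, and segments correspond to positive combinations.

A real distribution $f$ on $M$ is *admissible* if its support $E$ is compact and, when $\kappa=1$, lies in an open hemisphere. For $f\neq0$, the *circumcenter* $c$ is the minimizer of $R(x)=\max_{y\in E}\rho(x,y)$.

**Definition 1 (Blind Set and Injectivity Set)** *The blind set of an admissible $f$ is*

$$S_f=\{x\in M:\ \langle f,\varphi(D(x,\cdot))\rangle=0\ \text{ for all }\varphi\in C^\infty(\mathbb R)\}.$$

*A set $\mathcal A\subset M$ is an injectivity set if $\mathcal A\subset S_f$ implies $f=0$.*

**Definition 2 (Hypersurface)** *A hypersurface of degree $m$ is a set $Z=\{x\in M:P(\nu(x))=0\}$, where $P$ is an irreducible real homogeneous polynomial of degree $m$ and $\nabla P(\nu(x))\ne0$ for some $x\in Z$. Such points $x$ are regular, and the other points of $Z$ are singular. If $m=1$, then $Z$ is a hyperplane. We call $Z$ smooth at $x$ if near $x$ it is contained in an embedded $C^1$ submanifold of dimension $d-1$.*

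A subset $\mathcal A\subset Z$ is *Zariski dense* if $P$ divides every homogeneous polynomial vanishing on $\nu(\mathcal A)$. Any neighborhood in $Z$ of a regular point qualifies.

Definition 2 loses nothing. For $f\ne0$, the set $S_f$ is a union of finitely many hypersurfaces and an algebraic set of dimension at most $d-2$ (Appendix A).

## 3 Main Results

### 3.1 Anchor-Sliced Optimal Transport

**Definition 3 (Anchor-Sliced Distance)** *For a compactly supported probability measure $\alpha$ on $M$ and $1\le p<\infty$, let*

$$\mathcal{AW}_p(\mu,\mu')=\left(\int \mathcal W_p\big(\rho(x,\cdot)_\#\mu,\ \rho(x,\cdot)_\#\mu'\big)^p\,d\alpha(x)\right)^{1/p}.$$

Up to the averaging convention, this is the quantity computed by the IQDOT algorithm when both distributions use the same anchors. The integrand is continuous in $x$, so the distance vanishes exactly when $\operatorname{supp}\alpha\subset S_{\mu-\mu'}$.

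### 3.2 Theoretical Results

**Theorem 1 (Flat or Singular at the Circumcenter)** *Let $f\neq0$ be admissible with circumcenter $c$, and let $Z\subset S_f$ be a hypersurface. Then $c\in Z$. If $Z$ is smooth at $c$, then $Z$ is a hyperplane.*

The main tool holds for singular hypersurfaces too. For $\zeta\in\mathbb R^{d+1}$, define

$$h(\zeta)=\max_{y\in E}\zeta\cdot y,\qquad E(\zeta)=\{y\in E:\zeta\cdot y=h(\zeta)\}.$$

By (1), $E(-\nu(x))$ is the set of points of $E$ farthest from $x$.

**Theorem 2 (Real Roots along Extremal Lines)** *Let $f\ne0$ be admissible, and let $P$ define a hypersurface contained in $S_f$. For every $\zeta\in\mathbb R^{d+1}$ and $y\in E(\zeta)$, the polynomial*

$$s\longmapsto P\big(\zeta+s\,\nu(y)\big)$$

*either vanishes identically or has all its complex roots in $(-\infty,0]$.*

In Euclidean terms, a line from $x$ to a farthest point $y\ne x$ either lies in $Z$ or has all its complex intersections with $Z$ on the segment $[x,y]$. This forces the length of $\nabla P$ to vary monotonically along certain tangent directions. At the circumcenter those directions balance, and Euler's identity leaves only degree one. The proofs are in Appendices B.1 and B.2.

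**Corollary 1** *The following hold in all three geometries.*

*(1) **Injectivity.** Every Zariski dense subset of an everywhere smooth hypersurface of degree at least two is an injectivity set.*

*(2) **Classification.** A finite nonempty union of everywhere smooth hypersurfaces fails to be an injectivity set if and only if they are hyperplanes with a common point whose reflections generate a finite group.*

*(3) **Singular Hypersurfaces.** Let $Z$ be any hypersurface of degree at least two. If $Z\subset S_f$ and the admissible distribution $f$ is supported in a convex set containing no singular point of $Z$, then $f=0$.*

*(4) **Metric Property.** Let $\operatorname{supp}\alpha$ be as in (1), and let $K\subset M$ be compact, in an open hemisphere if $\kappa=1$. Then $\mathcal{AW}_p$ is a metric on the probability measures on $K$, and it metrizes weak convergence.*

The mirrors of a finite reflection group form a harmonic cone. Part (2) is therefore the Agranovsky–Quinto conjecture for unions of smooth hypersurfaces. The corollary is proved in Appendix B.3.

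## 4 Examples

### 4.1 Polynomial Graphs

The graph of a non-affine polynomial on $\mathbb R^{d-1}$ is a smooth hypersurface, so each nonempty open piece of it is an injectivity set.

The monkey saddle $x_3=g(z)=\operatorname{Re}z^3$, with $z=x_1+ix_2$, escapes the earlier criteria. It is the zero set of a harmonic polynomial, and it contains only three lines. It also has no doubly normal chord. Indeed, distinct points with parallel normals lie over $z$ and $-z$. Normality of their chord would give $z=-g\nabla g$, hence $|z|^2=-3g^2$ and $z=0$.

### 4.2 Necessity of the Hypotheses

**Smoothness.** Let $H$ be a homogeneous harmonic polynomial and $\psi$ a cutoff function. The cone $\{H=0\}$ is blind for $H(x)\psi(|x|^2)$ (Agranovsky & Quinto, 1996). Its vertex is the circumcenter.

**Compact support.** The smooth surface $x_3=x_1x_2$ is the set of points equidistant from the lines $\ell_\pm=\{(t,\pm t,\mp\frac12)\}$. All spherical means of the bounded function $e^{-\operatorname{dist}^2(\cdot,\ell_+)}-e^{-\operatorname{dist}^2(\cdot,\ell_-)}$ therefore vanish on it.

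**The hemisphere.** All spherical means of a spherical harmonic vanish on its nodal set. That set can be smooth and curved, as the Clifford torus in $S^3$ shows.

## 5 Conclusion

Separate distance laws to anchors on any smooth curved algebraic hypersurface determine a compactly supported distribution. The full conjecture would follow if every blind hypersurface of degree $m$ had multiplicity $m$ at the circumcenter. We have proved that the multiplicity is at least $\min(m,2)$. We have not excluded a multiplicity $k$ with $2\le k<m$, and this is the only remaining case.

## References

M. Agranovsky. On a problem of injectivity for the Radon transform on a paraboloid. *Contemp. Math.* 251, 2000.

M. Agranovsky. Ruled nodal surfaces of Laplace eigenfunctions and injectivity sets for the spherical mean Radon transform in $\mathbb R^3$. arXiv:1504.01250, 2015.

M. Agranovsky and E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.* 139, 1996.

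M. Agranovsky and E. T. Quinto. Geometry of stationary sets for the wave equation in $\mathbb R^n$: the case of finitely supported initial data. *Duke Math. J.* 107, 2001.

G. Ambartsoumian and P. Kuchment. On the injectivity of the circular Radon transform. *Inverse Problems* 21, 2005.

Anonymous. QDOT: An efficient quantile-weighted distance metric for geometric comparison via optimal transport. Manuscript.

K. Gröchenig and P. Jaming. The Cramér–Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs. arXiv:1608.06738, 2016.

P. Kuchment and L. Kunyansky. Mathematics of thermoacoustic tomography. *European J. Appl. Math.* 19, 2008.

P. Lelong and L. Gruman. *Entire Functions of Several Complex Variables.* Springer, 1986.

R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, 1998.

## A Additional Background

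**Fourier–Laplace Transform.** The lift to a quadric turns distance laws into linear projections; see Agranovsky (2000) and Gröchenig & Jaming (2016). Regard $f$ as a distribution on $\mathbb R^{d+1}$ by restricting test functions to $M$. Put $F(\zeta)=\langle f,e^{\zeta\cdot y}\rangle$ for $\zeta\in\mathbb C^{d+1}$. Since $qf=0$, and by the Paley–Wiener–Schwartz theorem,

$$q(\partial)F=0,\qquad |F(\zeta)|\le C(1+|\zeta|)^{C}e^{h(\operatorname{Re}\zeta)}. \tag{2}$$

Write $F=\sum F_j$ with $F_j$ homogeneous of degree $j$. By (1) and polynomial approximation, $x\in S_f$ if and only if $F_j(\nu(x))=0$ for all $j$. Factoring the greatest common divisor of the $F_j$ gives the decomposition of $S_f$ stated in Section 2. If the hypersurface defined by $P$ lies in $S_f$, then $P$ divides every $F_j$. Hence $F$ vanishes on the complex cone $\mathcal Z=\{P=0\}\subset\mathbb C^{d+1}$.

**Indicator Function.** The function

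$$\Phi(\zeta)=\limsup_{\zeta'\to\zeta}\ \limsup_{t\to+\infty}\ t^{-1}\log|F(t\zeta')|$$

is plurisubharmonic. If $\Phi(\zeta)<a$, then Hartogs' lemma gives $|F(t\zeta')|\le e^{at}$ for all large $t$, uniformly for $\zeta'$ near $\zeta$ (Lelong & Gruman, 1986, Chapter 1).

**Convex Analysis.** We use three standard facts.

- The function $h$ is differentiable at $\zeta$ exactly when $E(\zeta)$ is a single point, which is then $\nabla h(\zeta)$. The gradient is continuous on its domain (Rockafellar, 1970, Section 25).
- The gradient of a locally semiconvex function is differentiable almost everywhere relative to its domain, with symmetric derivative. This is Alexandrov's theorem (Rockafellar & Wets, 1998, Chapter 13).
- A compact convex set in finite dimension is the closed convex hull of its exposed points. This is Straszewicz's theorem (Rockafellar, 1970, Section 18).

## B Proofs

Throughout B.1 and B.2, $f\ne0$ is admissible and $P$ defines a hypersurface $Z\subset S_f$ of degree $m$.

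### B.1 Proof of Theorem 2

We start with a classical fact.

**Lemma 1** *We have $\Phi(\zeta)\le h(\operatorname{Re}\zeta)$, with equality for real $\zeta$.*

**Proof.** The inequality follows from (2). Let $\zeta$ be real with $\Phi(\zeta)<a$. For each real $\eta$, Hartogs' lemma gives $F(t\zeta+i\eta)=O(e^{at})$ as $t\to+\infty$. This function of $t$ is the Laplace transform of the push-forward of $e^{i\eta\cdot y}f$ under $y\mapsto\zeta\cdot y$. By the Phragmén–Lindelöf and Paley–Wiener theorems in one variable, that push-forward is supported in $(-\infty,a]$.

Consequently, for every smooth $\chi$ supported in $(a,\infty)$, the Fourier transform of $\chi(\zeta\cdot y)f$ vanishes. Hence $h(\zeta)\le a$. $\square$

**Lemma 2** *Let $\zeta\in\mathcal Z$ and $E(\operatorname{Re}\zeta)=\{y\}$. If $\nu(y)\cdot\nabla P(\zeta)\ne0$, then $\Phi(\zeta)<h(\operatorname{Re}\zeta)$.*

**Proof.** Put $\nu=\nu(y)$ and $G_t(w)=e^{-tw\cdot y}F(tw)$. Since $q(y)=0$, equation (2) gives

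$$\nu\cdot\nabla G_t=-\frac1{2t}\,(\partial\cdot B\partial)\,G_t .$$

Parametrize $\mathcal Z$ near $\zeta$ holomorphically by $\gamma(v)$, with $v\in\mathbb C^d$ and $\gamma(0)=\zeta$. By transversality, $w=\gamma(v)+u\nu$ defines local coordinates $(u,v)$. In them,

$$\partial_uG_t=t^{-1}LG_t,\qquad G_t(0,v)=0, \tag{3}$$

where $L$ is a second-order operator with holomorphic coefficients independent of $t$.

Use the norm $\|(u,v)\|=|u|+|v|$, and let $U_\delta$ be the closed ball of radius $\delta$ about the origin. Cauchy's inequalities give a constant $C_0$ such that

$$|LG(p)|\le C_0r^{-2}\sup_{\|p'-p\|\le r}|G(p')| \tag{4}$$

for every holomorphic $G$, whenever this ball lies in a fixed small neighborhood of the origin. Set $\eta=1/(6C_0)$.

Since $h$ is differentiable at $\operatorname{Re}\zeta$ with gradient $y$, we have $h(\operatorname{Re}w)-y\cdot\operatorname{Re}w=o(\delta)$ on $U_\delta$. By (2), we can fix a small $\delta$ such that, for all large $t$,

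$$|G_t|\le e^{\eta\delta t/8}\quad\text{on }U_\delta. \tag{5}$$

Let $p=(u,v)$ maximize $W=|G_t|\,e^{-\eta t\|\cdot\|}$ on $U_\delta$. The maximum is positive because $F\not\equiv0$, so $u\neq0$ by (3).

Suppose that $\|p\|\le\delta/2$. Differentiating $\log W$ in the radial direction of $u$ gives $|\partial_uG_t(p)|\ge\eta t|G_t(p)|$. For large $t$, the ball of radius $r=1/(\eta t)$ about $p$ lies in $U_\delta$, and maximality gives $|G_t|\le3|G_t(p)|$ on it. Then (3) and (4) yield $\eta t\le3C_0\eta^2t=\eta t/2$, a contradiction.

Thus $\|p\|>\delta/2$, and (5) gives $W\le e^{-3\eta\delta t/8}$. It follows that $|G_t|\le e^{-\eta\delta t/8}$ on $U_{\delta/4}$. Hence $\Phi(\zeta)\le h(\operatorname{Re}\zeta)-\eta\delta/8$. $\square$

The next lemma uses the maximum principle as in the usual proof of Kashiwara's watermelon theorem.

**Lemma 3** *Let $\zeta$ be real and $y\in E(\zeta)$. Then $P(\zeta+s\nu(y))$ has no simple root outside $(-\infty,0]$.*

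**Proof.** Put $\nu=\nu(y)$. By (1),

$$E(a\zeta+a'\nu)=\{y\}\qquad\text{for all }a,a'>0. \tag{6}$$

On the connected domain $\{\operatorname{Re}a>0,\ \operatorname{Re}a'>0\}\subset\mathbb C^2$, consider the plurisubharmonic function

$$\Phi(a\zeta+a'\nu)-y\cdot\operatorname{Re}(a\zeta+a'\nu).$$

By Lemma 1 and (6), it is nonpositive and vanishes at real points. It therefore vanishes identically.

If $s\notin(-\infty,0]$ were a simple root, take $a=s^{-1/2}$ and $a'=s^{1/2}$, using the principal square root. The point $a\zeta+a'\nu=a(\zeta+s\nu)$ satisfies the hypotheses of Lemma 2. The function is then negative there, a contradiction. $\square$

**Proof of Theorem 2.** It remains to exclude multiple roots. Let $\mathcal Z_0=\mathcal Z$, and let $\mathcal Z_{j+1}$ be the singular locus of $\mathcal Z_j$. Each $\mathcal Z_j\setminus\mathcal Z_{j+1}$ is locally a complex manifold, of dimension $d$ if $j=0$ and of smaller dimension otherwise. Since $P$ is square-free, $\nabla P\neq0$ on $\mathcal Z_0\setminus\mathcal Z_1$.

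Write $y(\zeta)=\nabla h(\zeta)$ where it exists. Call $(\zeta,s)$ *bad* if $h$ is differentiable at $\zeta$, $P(\zeta)\neq0$, $s\notin(-\infty,0]$, and

$$p:=\zeta+s\,\nu(y(\zeta))\in\mathcal Z .$$

Let $k$ be the multiplicity of the root $s$, and define $j$ by $p\in\mathcal Z_j\setminus\mathcal Z_{j+1}$. Suppose that bad pairs exist, and choose one with $(k,j)$ lexicographically minimal.

At every nearby point of differentiability $\zeta'$, Rouché's theorem gives $k$ roots near $s$, counted with multiplicity. By minimality they coincide. Their common value is a simple root of the $(k-1)$-st derivative, so it is given by an analytic function of $(\zeta',y(\zeta'))$. The corresponding point $p(\zeta')$ avoids the closed set $\mathcal Z_{j+1}$, and it lies in $\mathcal Z_j$ by minimality.

Moving $\zeta$ slightly, we may assume by Alexandrov's theorem that $y(\cdot)$ has a derivative $H$ at $\zeta$. The matrix $H$ is symmetric and positive semidefinite. Its range lies in $T_yM$, because $y(\cdot)$ takes values in $M$. Let $T$ be the tangent space of $\mathcal Z_j$ at $p$. Differentiating $p(\zeta')$ gives

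$$(I+sBH)v\in T+\mathbb C\,\nu(y)\qquad\text{for all }v\in\mathbb R^{d+1}. \tag{7}$$

The matrix $I+sBH$ is invertible. Indeed, let $v=-sBHv$ with $v$ complex, and put $w=Hv$. Then

$$0\le\bar v\cdot Hv=\bar w\cdot v=-s\,\bar w\cdot Bw .$$

Since $B$ is positive definite on $T_yM$ and $s\notin(-\infty,0]$, we get $w=0$, and then $v=0$.

By (7), $T+\mathbb C\nu(y)=\mathbb C^{d+1}$. Thus $j=0$ and $\nu(y)\cdot\nabla P(p)\ne0$, so $s$ is a simple root. This contradicts Lemma 3, and there are no bad pairs.

Finally, take any real $\zeta$ and $y\in E(\zeta)$ such that $P(\zeta+s\nu(y))\not\equiv0$. For small $\varepsilon>0$, we have $P(\zeta+\varepsilon\nu(y))\ne0$. By (6), $h$ is differentiable at that point with gradient $y$. All roots therefore lie in $(-\infty,\varepsilon]$. Letting $\varepsilon\to0$ completes the proof. $\square$

### B.2 Proof of Theorem 1

After an isometry, assume that $c=0$. Then $-\nu(c)=e$, and the farthest points from $c$ form the set $E(e)$.

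**Lemma 4** *There are $\bar y\in\operatorname{conv}E(e)$ and $\beta>0$ with $\nu(\bar y)=-\beta e$.*

**Proof.** The points of $E(e)$ have the form $(y',z_0)$ with a common last coordinate $z_0$. The origin lies in the convex hull of the vectors $y'$. Otherwise some $w$ would satisfy $w\cdot y'>0$ for all of them, and by (1), moving $c$ slightly in direction $w$ would decrease $R$.

Take $\bar y=(0,z_0)$ and $\beta=1-\kappa z_0$. In the three geometries, $\beta$ equals $1$, $\cos R(c)$ and $\cosh R(c)$. The hemisphere hypothesis makes the second value positive. $\square$

**Lemma 5** *We have $P(e)=0$. If $Z$ is smooth at $c$, then $\nabla P(e)\neq0$.*

**Proof.** Suppose that $P(e)\ne0$. For $y\in E(e)$, the roots $s_i$ of $P(e+s\nu(y))$ are negative by Theorem 2. Therefore

$$\frac{\nu(y)\cdot\nabla P(e)}{P(e)}=-\sum_i\frac1{s_i}\ge0 .$$

The left side is affine in $y$, so it is nonnegative at $\bar y$. By Euler's identity it equals $-\beta m$ there, a contradiction.

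The second assertion follows from the Brelot–Choquet orthogonality argument. Write $\zeta=(\xi,\zeta_{d+1})$. Let $p_k$ be the lowest nonzero homogeneous part of $P(\xi,1)$, and suppose that its degree $k$ is at least two.

By (2), the first nonzero polynomial $F_l$ satisfies $(\partial\cdot B\partial)F_l=0$. Comparing lowest degrees in $\xi$ shows that the lowest homogeneous part of $F_l(\xi,1)$ is harmonic. Since $P$ divides $F_l$, this part has the form $p_kr$, with $r\neq0$ homogeneous.

By smoothness, after a rotation the real zeros of $P(\xi,1)$ near $0$ satisfy $\xi_1=o(|\xi|)$. A segment in either open half-space $\{\pm\xi_1>0\}$ therefore avoids these zeros when scaled down sufficiently. So $p_k$ cannot take both signs in one half-space. Hence $\xi_1^{\epsilon}p_k$ does not change sign, for $\epsilon=0$ or $\epsilon=1$.

On the unit sphere, the harmonic polynomial $p_kr$ is orthogonal to $\xi_1^\epsilon r$, which has lower degree. This gives $\int\xi_1^\epsilon p_kr^2=0$, a contradiction. $\square$

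From now on, assume that $Z$ is smooth at $c$. Put

$$n=B\nabla P,\qquad b=n\cdot\nabla P .$$

Euler's identity gives $e\cdot\nabla P(e)=0$, so $b(e)=|\nabla P(e)|^2>0$. Choose a neighborhood $\Sigma$ of $e$ in the real cone $\{P=0\}$ on which $b>0$. It is a smooth $d$-dimensional manifold. We take it so small that its points have the form $-t\nu(x)$ with $t>0$ and $x$ near $c$, and that $R(x)<\pi/2$ if $\kappa=1$.

For $\zeta\in\Sigma$ and $y\in\mathbb R^{d+1}$, define

$$\pi_\zeta y=y-\frac{\nu(y)\cdot\nabla P(\zeta)}{b(\zeta)}\,\nabla P(\zeta),\qquad \Lambda(\zeta,y)=\nabla^2P(\zeta)\big[\nu(\pi_\zeta y),\,n(\zeta)\big]. \tag{8}$$

The point $\pi_\zeta y$ minimizes $q$ on the line $y+\mathbb R\nabla P(\zeta)$. Both expressions in (8) are smooth in $\zeta$ and affine in $y$. They depend on $y$ only through the linear functional that it induces on $T_\zeta\Sigma$.

**Lemma 6** *For almost every $\zeta\in\Sigma$, we have $\Lambda(\zeta,y)\ge0$ for all $y\in E(\zeta)$.*

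The proof distinguishes mirror pairs from rulings. This alternative goes back to Agranovsky & Quinto (1996) and Ambartsoumian & Kuchment (2005). The new point is that Theorem 2 gives the same inequality in both cases.

**Proof.** The restriction $h|_\Sigma$ is locally semiconvex, being a supremum of functions with locally uniform $C^2$ bounds. Let $\Sigma'$ be the set of full measure where it is differentiable.

Let $\zeta\in\Sigma'$. Every $y\in E(\zeta)$ induces the differential of $h|_\Sigma$ on $T_\zeta\Sigma$. Thus $E(\zeta)$ lies on one line parallel to $\nabla P(\zeta)$, and $\Lambda(\zeta):=\Lambda(\zeta,y)$ does not depend on the choice of $y\in E(\zeta)$. Limits of maximizers are maximizers, so $\Lambda$ is continuous on $\Sigma'$.

On that line, $q$ is a quadratic polynomial with leading coefficient $b/2>0$. There are therefore two possibilities:

- *Mirror points:* $E(\zeta)=\{y_0\pm a\nabla P(\zeta)\}$, with $a>0$ and $\pi_\zeta y_0=y_0$.
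- *Tangential points:* $E(\zeta)=\{y\}$. Lemmas 1 and 2 then force $\nu(y)\cdot\nabla P(\zeta)=0$, so $\pi_\zeta y=y$.

**Step 1: mirror points.** Put $\nu_\pm=\nu(y_0)\pm an$. Then

$$P(\zeta+s\nu_\pm)=\pm ab\,s+\tfrac12\nabla^2P[\nu_\pm,\nu_\pm]\,s^2+\cdots .$$

By Theorem 2 all roots are nonpositive, so the nonzero coefficients of each polynomial have a common sign. Therefore

$$4a\,\Lambda(\zeta)=\nabla^2P[\nu_+,\nu_+]-\nabla^2P[\nu_-,\nu_-]\ge0 .$$

By continuity, $\Lambda\ge0$ at every point of $\Sigma'$ in the closure of the mirror points.

Let $O$ be the open subset of $\Sigma$ obtained by removing this closure and the null set $\Sigma\cap\mathbb Re$. All points of $O\cap\Sigma'$ are tangential. Fix one of them, $\zeta$. Write $E(\zeta)=\{y\}$ and $\nu=\nu(y)$.

**Step 2: the line $\zeta+\mathbb C\nu$ lies in $\mathcal Z$.** Let

$$O'=\{x\in M:-t\nu(x)\in O\text{ for some }t>0\}.$$

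This is a smooth relatively open subset of $Z\setminus\{c\}$, and $R>0$ on it. Taking limits of tangential points shows that each point of $O'$ has a farthest point in a direction tangent to $Z$. Moving inside $Z$ in the opposite direction increases $R$ at unit rate.

Let $x\in O'$ correspond to $\zeta$. For $0<\theta<1$, the function $R-\theta\rho(x,\cdot)$ thus has no local maximum in $O'$. For small $r$, its maximum over $Z\cap\{\rho(x,\cdot)\le r\}$ is attained at distance $r$ from $x$. Letting $\theta\to1$ gives $x'\in Z$ with $\rho(x,x')=r$ and $R(x')\ge R(x)+r$.

If $y'$ is farthest from $x'$, then

$$R(x)+r\le\rho(x',y')\le r+\rho(x,y')\le r+R(x).$$

Hence $y'=y$, and $x'$ lies on the geodesic through $x$ and $y$. Varying $r$ gives infinitely many points of this geodesic in $Z$. So $P$ vanishes on the plane spanned by $\zeta$ and $\nu$.

**Step 3: $N(s):=\nabla P(\zeta+s\nu)$ is nonzero for $\operatorname{Re}s>0$.** Take a small $s_1>0$, so that $N(s_1)\ne0$, and put $\zeta_1=\zeta+s_1\nu$. Choose a real $v$ with $v\cdot N(s_1)\ne0$. For $\varepsilon>0$, choose $y_\varepsilon\in E(\zeta_1+\varepsilon v)$. By maximality and (1),

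$$\varepsilon\,v\cdot(y_\varepsilon-y)\ \ge\ \zeta_1\cdot(y-y_\varepsilon)\ \ge\ s_1D(y,y_\varepsilon).$$

On the compact set $E$, the function $D$ is comparable to the squared distance in $\mathbb R^{d+1}$. Hence $y_\varepsilon-y=O(\varepsilon)$. Along a subsequence, $(\nu(y_\varepsilon)-\nu)/\varepsilon$ converges to some $w$. By Step 2,

$$\varepsilon^{-1}P\big(\zeta_1+\varepsilon v+s\,\nu(y_\varepsilon)\big)\longrightarrow(v+sw)\cdot N(s_1+s)$$

locally uniformly in $s$. The limit is nonzero at $s=0$. By Theorem 2 and Hurwitz's theorem, it has no root with $\operatorname{Re}s>0$. Thus $N(s)\ne0$ for $\operatorname{Re}s>s_1$, and $s_1$ can be arbitrarily small.

**Step 4: the inequality at tangential points.** On $O\cap\Sigma'$, the maximizer $y(\zeta)=\pi_\zeta y(\zeta)$ is a smooth function of $\zeta$ and of the differential of $h|_\Sigma$. By Alexandrov's theorem, after discarding a null set it has a derivative $H:T\to\mathbb R^{d+1}$, where $T=T_\zeta\Sigma$.

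The range of $H$ lies in $T_yM$. The monotonicity inequality $(y(\zeta')-y(\zeta))\cdot(\zeta'-\zeta)\ge0$ gives $\operatorname{Re}(\bar v\cdot Hv)\ge0$ on the complexification $T_{\mathbb C}$. Differentiating the identity $P(\zeta+s\nu(y(\zeta)))=0$ from Step 2 gives

$$N(s)\cdot(v+sBHv)=0\qquad\text{for all }v\in T_{\mathbb C}. \tag{9}$$

Fix $s$ with $\operatorname{Re}s>0$. We claim that the linear map

$$T_{\mathbb C}\times\mathbb C\to\mathbb C^{d+1},\qquad (v,\lambda)\mapsto v+sBHv-\lambda n$$

is injective, and hence bijective. If $(v,\lambda)$ is in its kernel, then $v=Bw$ with $w=\lambda\nabla P(\zeta)-sHv$. Since $\zeta$ is tangential, $w$ lies in the complexification of $T_yM$. Moreover,

$$\bar w\cdot Bw=\bar v\cdot w=-s\,\bar v\cdot Hv .$$

Dividing by $s$ and taking real parts gives $\operatorname{Re}(1/s)\,\bar w\cdot Bw\le0$. So $w=0$, then $v=0$, and then $\lambda=0$. This proves the claim.

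By (9) and the claim, $N(s)\cdot n=0$ would force $N(s)=0$, contrary to Step 3. The real polynomial $g(s)=N(s)\cdot n(\zeta)$ therefore has all its roots $s_i$ in $\{\operatorname{Re}s\le0\}$. Also $g(0)=b>0$. Consequently

$$\Lambda(\zeta)=g'(0)=-b\sum_i\operatorname{Re}\frac1{s_i}\ge0 .\qquad\square$$

**Proof of Theorem 1.** Lemma 5 gives $c\in Z$. Assume that $Z$ is smooth at $c$. Let $\mathcal K$ be the compact convex set of functionals induced on $T_e\Sigma$ by $\operatorname{conv}E(e)$. The function $\Lambda(e,\cdot)$ descends to an affine function on $\mathcal K$.

Take an exposed point of $\mathcal K$, exposed by $v\in T_e\Sigma$. Choose $\zeta_j=e+\varepsilon_jv+o(\varepsilon_j)$ in the full-measure set of Lemma 6, with $\varepsilon_j\downarrow0$. Choose $y_j\in E(\zeta_j)$. After passing to a subsequence, $y_j\to y\in E(e)$. For each $y'\in E(e)$,

$$(\zeta_j-e)\cdot(y_j-y')\ \ge\ e\cdot(y'-y_j)\ \ge\ 0 .$$

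Dividing by $\varepsilon_j$ and taking the limit gives $v\cdot y\ge v\cdot y'$. Thus $y$ induces the chosen exposed point. By continuity, $\Lambda(e,y)\ge0$.

Straszewicz's theorem now gives $\Lambda(e,\cdot)\ge0$ on all of $\operatorname{conv}E(e)$. Apply this to the point $\bar y$ of Lemma 4. We have $\nu(\bar y)=-\beta e$ and $e\cdot\nabla P(e)=0$, so $\pi_e\bar y=\bar y$. Euler's identity yields

$$0\le\Lambda(e,\bar y)=-\beta\,\nabla^2P(e)[e,n(e)]=-\beta\,(m-1)\,b(e).$$

Since $\beta$ and $b(e)$ are positive, $m=1$. $\square$

### B.3 Proof of Corollary 1

**(1)** Suppose that a Zariski dense subset of $Z$ lies in $S_f$ with $f\neq0$. Then $P$ divides every $F_j$, so $Z\subset S_f$. This contradicts Theorem 1.

**(2)** If the union lies in $S_f$ with $f\ne0$, Theorem 1 shows that its members are hyperplanes through $c$. We use the classical fact that a hyperplane is blind exactly when $f$ is odd across it.

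To check this fact, normalize the hyperplane to $\{y_1=0\}$. Blindness says that $F$ vanishes on $\{\zeta_1=0\}$, that is, $f$ annihilates all polynomials in $y_2,\dots,y_{d+1}$. On $M$, the function $y_1^2$ is such a polynomial. Blindness is thus equivalent to annihilating all polynomials even in $y_1$, which is oddness.

The group generated by the given reflections therefore permutes the blind hyperplanes. These are finite in number and all pass through $c$. An element of the group is determined by its action on their unit normals at $c$, because it fixes the orthogonal complement of those normals. So the group is finite.

Conversely, take a point mass near the common point, with trivial stabilizer, and antisymmetrize it over the finite group. The result is nonzero, admissible and odd across each hyperplane.

**(3)** Suppose that $f\ne0$. By Lemma 4, $\nu(c)$ is a positive combination of vectors $\nu(y)$ with $y\in E$. Hence $c$ belongs to every convex set containing $E$. By Theorem 1, $c$ is a singular point of $Z$, a contradiction.

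**(4)** Part (1), applied to $f=\mu-\mu'$, shows that $\mathcal{AW}_p$ separates measures. It is symmetric, and Minkowski's inequality gives the triangle inequality. Distance functions are $1$-Lipschitz, so $\mathcal{AW}_p\le\mathcal W_p$. The identity map from the compact space of probability measures on $K$ to the same set with metric $\mathcal{AW}_p$ is thus a continuous bijection, and hence a homeomorphism. $\square$
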